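# A Sharp Threshold for the Size of Sound Interval Mass Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan's projection rule describes the outcome of a plan by an interval mass assignment (IMA), which may have exponentially many branches. We determine how much precision must be given up to avoid this growth on a finite space of $N$ states. The smaller IMA must remain sound, and its loss is measured on the worst utility function with values in $[0,1]$. The answer is $\varepsilon^*=e^{-\lambda}=0.1736\ldots$, where $\lambda>0$ solves $e^\lambda=1+e\lambda$. For any fixed loss above $\varepsilon^*$, $O(N\log N)$ branches suffice. For loss $\varepsilon^*-\eta$, with $\eta>0$ fixed and $N$ large, the worst-case number of branches is $2^{\Theta(\eta N/\log(1/\eta))}$. The lower bound holds on a plan of length $O(N)$ for which Doan's rule is exact. For explicitly tabulated domains, we also give a randomized polynomial-time projection rule. With high probability it is sound at every step and stays within $\varepsilon^*+\eta$ of Doan's rule throughout the plan.

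## Introduction

A planner that reasons with imprecise probabilities needs a description of the world that is both sound and small. Soundness means that no possible distribution is left out, and it is what makes the elimination of plans safe. Doan (1996) proposed describing worlds by interval mass assignments, which attach probability intervals to sets of states. They generalize the mass assignments used by Chrisman (1992).

Doan's projection rule is sound, but each action multiplies the number of branches. He argues from experiments that the rule balances complexity and precision well, and names the development of other rules as ongoing work. Subsequent papers improved precision by passing to trees of intervals, whose size is again exponential (Doan & Haddawy 1996; Ha & Haddawy 1996). We ask how far the size can be reduced within the IMA representation itself.

Let $\mathrm{br}(N,\varepsilon)$ be the least $m$ such that every IMA on $N$ states has a sound replacement with at most $m$ branches and loss at most $\varepsilon$. The loss is the largest movement of an expected utility bound, over all utility functions with values in $[0,1]$. We prove that this quantity changes abruptly at $\varepsilon^*=0.1736\ldots$:

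| Loss $\varepsilon$ | $\mathrm{br}(N,\varepsilon)$ |
|---|---|
| $\varepsilon^*+\eta$ | at least $(1-\varepsilon)N$, at most $O(\eta^{-2}N\log N)$ |
| $\varepsilon^*$ | $O(N^3\log N)$ |
| $\varepsilon^*-\eta$ | $2^{\Theta(\eta N/\log(1/\eta))}$ for $N\ge N_0(\eta)$ |

The exponential lower bound applies to every projection rule that returns a sound IMA, even one that sees the whole plan and has unlimited time. Conversely, when states and actions are listed explicitly, any loss above $\varepsilon^*$ relative to Doan's rule is attained by a randomized polynomial-time rule that reads one action at a time.

We also quantify Doan's claim that IMAs are better suited to projection than mass assignments. Every mass assignment has a sound IMA replacement of near-linear size with arbitrarily small fixed loss. If the replacement must itself be a mass assignment, exponential size can be necessary for every fixed loss below 1.

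We first review the representation and show how to compress worlds. We then construct the hard plan, determine the growth rate below the threshold, and present the projection rule. Related work and the scope of the results are discussed last.

## The IMA Representation

**Worlds** Let $\Omega$ be a set of $N\ge2$ states. An IMA $M$ is a finite list of *branches* $\langle[\ell_i,u_i],B_i\rangle$. The *focal elements* $B_i\subseteq\Omega$ are nonempty, $0\le\ell_i\le u_i$, and $\sum\ell_i\le1\le\sum u_i$. The IMA represents the compact convex set

$$\wp(M)=\Big\{\sum_i m_iP_i:\ m_i\in[\ell_i,u_i],\ \sum_i m_i=1,\ P_i\text{ a distribution on }B_i\Big\}.$$

It is a *mass assignment* if $\ell_i=u_i$ for all $i$. We allow repeated focal elements and upper endpoints above 1, since merging the former and capping the latter leave $\wp(M)$ unchanged. In particular, $2^N$ branches always suffice.

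**Soundness and Loss** A utility function is a map $v:\Omega\to[0,1]$. Let $EU_{max}(M,v)$ and $EU_{min}(M,v)$ be its extreme expectations over $\wp(M)$. We call $M'$ *sound for* $M$ if $\wp(M')\supseteq\wp(M)$. Its *loss* is the largest change in either extreme, over all $v$.

**Upper Probabilities** A *coverage function* has the form $G(A)=\sum_i w_i\mathbf 1[B_i\cap A\ne\emptyset]$ with $w_i\ge0$. An IMA determines three of them: $L$, $U$ and $C=U-L$, with weights $\ell_i$, $u_i$ and $u_i-\ell_i$. Its *slack* is $s=1-\sum\ell_i$, and its *upper probability* is $\overline M(A)=\max_{P\in\wp(M)}P(A)$. For any set function $g$, write

$$g[v]=\int_0^1 g(\{v>\theta\})\,d\theta .$$

For a coverage function, $G[v]=\sum_i w_i\max_{B_i}v$.

The following lemma restates Doan's greedy computation of expected utility. It reduces soundness and loss to statements about sets.

**Lemma 1** *We have $EU_{max}(M,v)=\overline M[v]$ and*

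$$\overline M(A)=L(A)+\min\{C(A),s\}=\min\{U(A),\,L(A)+s\}.\tag{1}$$

*An IMA $M'$ is sound for $M$ iff $\overline{M'}\ge\overline M$. Its loss is then $\max_A\big(\overline{M'}(A)-\overline M(A)\big)$.*

*Proof.* No member of $\wp(M)$ gives $A$ more than $L(A)+\min\{C(A),s\}$. Give every branch its lower bound, and distribute the slack by filling branches in decreasing order of $\max_{B_i}v$. Put each branch's mass on its best state. The resulting distribution attains the bound on all sets $\{v>\theta\}$ simultaneously, which proves both formulas. The other claims follow because inclusion of compact convex sets is determined by their support functions, and $EU_{min}(M,v)=1-EU_{max}(M,1-v)$. ∎

**Actions** An action $\mathsf a$ has conditions $c_i$ that partition $\Omega$. Condition $c_i$ has branches $\langle[\ell_{ij},u_{ij}],E_{ij}\rangle$ with $\sum_j\ell_{ij}\le1\le\sum_ju_{ij}$. Each effect $E_{ij}$ maps a state to a nonempty set of states, and is extended to sets by union.

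Executing $\mathsf a$ in a state $b\in c_i$ may produce any distribution represented by the branches $\langle[\ell_{ij},u_{ij}],E_{ij}(b)\rangle$. This choice is made separately for each $b$. We write $exec(\mathsf a,\wp)$ for the distributions obtainable from an initial distribution in $\wp$. In list form, Doan's rule is as follows.

**Projection Rule 1 (Doan 1996)** *Replace each branch $\langle[\ell,u],B\rangle$ by the branches*

$$\big\langle\,[\,\ell\,\ell_{ij}\mathbf 1[B\subseteq c_i],\ u\,u_{ij}\,],\ E_{ij}(B\cap c_i)\big\rangle$$

*for all $i,j$ with $B\cap c_i\neq\emptyset$.*

Doan's Theorem 1 says that the rule is correct: its output $M_{post}$ on input $M_{pre}$ satisfies $exec(\mathsf a,\wp(M_{pre}))\subseteq\wp(M_{post})$. A plan is projected by applying the rule to its actions in order, without adjusting the intervals between steps.

## Compressing Worlds

Our strategy is to bound $\overline M$ from above by a coverage function, for which small approximations are known.

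**Upper IMAs** A coverage function $G$ with $G(\Omega)\ge1$ defines an *upper IMA* with branches $\langle[0,w_i],B_i\rangle$. By (1), its upper probability is $\min\{G,1\}$. To *pad* $G$ by $\rho$ is to add the set $\Omega$ with weight $\rho$.

**Lemma 2 (Chen, Khanna, & Nagda 2020)** *For every coverage function $G$ and $0<\rho<1$, there is a coverage function $\hat G$ with $O(\rho^{-2}N\log N)$ terms such that $|\hat G-G|\le\rho G$.*

Their Theorem 1 gives a reweighted subhypergraph of this size that preserves every cut of a weighted hypergraph within relative error $\rho$. To obtain Lemma 2, add one new vertex to all the sets $B_i$. The cut separating $A\subseteq\Omega$ from the remaining vertices then has weight $G(A)$.

Taking $\rho=\eta/2$ and padding by $\rho$, we obtain a coverage function $G^+$ with $O(\eta^{-2}N\log N)$ terms and

$$\min\{G,1\}\le\min\{G^+,1\}\le\min\{G,1\}+\eta.\tag{2}$$

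**An Exponential Envelope** Let $\lambda=1.7507\ldots$ be the positive root of $e^\lambda=1+e\lambda$. Put

$$\varepsilon^*=e^{-\lambda},\qquad \kappa=\frac1{e^\lambda-1}=\frac1{e\lambda}=0.2101\ldots,\qquad z_0=1-\frac1\lambda .$$

Since $\kappa(1-\varepsilon^*)=\varepsilon^*$, we have

$$\max_{0\le s\le1}\min\{\kappa s,1-s\}=\varepsilon^*,\tag{3}$$

with the maximum at $s=1-\varepsilon^*$. Define $\varphi(z)=(1+\kappa)(1-e^{-\lambda z})$. For $s>0$ and $c\ge0$ let $\Psi(s,c)=s\,\varphi(c/s)$, and let $\Psi(0,c)=0$.

**Lemma 3**

*(a) We have $\varphi(1)=1$, $\varphi(z_0)=z_0+\kappa$, and $\min\{c,s\}\le\Psi(s,c)\le\min\{c,s\}+\kappa s$.*

*(b) $\Psi$ is nondecreasing, concave and positively homogeneous, and hence superadditive.*

*(c) If $C$ is a coverage function, so is $A\mapsto\Psi(s,C(A))$.*

*Proof.* The function $\varphi$ is increasing and concave, with $\varphi(0)=0$, $\varphi(1)=1$ and limit $1+\kappa$. Since $(1+\kappa)\lambda=e^{\lambda-1}$, we have $\varphi'(z_0)=1$ and $\varphi(z_0)=1+\kappa-1/\lambda$. Thus $\varphi(z)-z$ has maximum $\kappa$, which gives (a).

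Part (b) holds because $\Psi$ is the perspective of a nonnegative concave function, extended continuously to $s=0$.

For (c), let $s>0$ and let $C$ have weights $w_i$ on sets $B_i$. Select each $B_i$ independently with probability $1-e^{-\lambda w_i/s}$, and let $S$ be the union of the selected sets. Then

$$\Psi(s,C(A))=(1+\kappa)\,s\,\Pr(S\cap A\ne\emptyset),\tag{4}$$

and the right side is a coverage function. ∎

We now have two ways to remove the lower bounds of an IMA. We can absorb them into the envelope, or we can simply set them to zero.

**Theorem 1** *Let $M$ have slack $s$, and let $0<\eta<1$. Some upper IMA with $O(\eta^{-2}N\log N)$ branches is sound for $M$ and has loss at most $\min\{\kappa s,1-s\}+\eta$.*

*Proof.* By (1) and Lemma 3, the coverage function $G=L+\Psi(s,C)$ satisfies $\overline M\le\min\{G,1\}\le\overline M+\kappa s$. By (1), we also have $\overline M\le\min\{U,1\}\le\overline M+1-s$. Apply (2) to the better of $G$ and $U$, and use Lemma 1. ∎

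## A Hard Plan

We show that the term $\min\{\kappa s,1-s\}$ is optimal for every $s$ unless exponentially many branches are used.

**Construction** Fix $0\le s\le1$, $0<\gamma\le1/2$ and an integer $n\ge4/\gamma^3$. Put

$$r=\lceil\log_2(2/\gamma)\rceil,\qquad\alpha=\gamma/(2r).$$

The states are an initial state $o$ and two disjoint sets $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. Additional unreachable states would not affect the argument.

The first action stays at $o$ with probability exactly $1-s$, and moves to each $y_j$ with probability in $[0,s/(\gamma n)]$. It is followed by $n$ actions that leave the states of $Y$ unchanged. On a state $b\in X\cup\{o\}$, the $i$th of these has effect $\{b,x_i\}$ with probability $\alpha$ and effect $\{b\}$ with probability $1-\alpha$.

During projection, every focal element lies inside a single condition. Rule 1 therefore returns an IMA $H$ with slack $s$ and

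$$\overline H(A)=(1-s)\Pr\big((R\cup\{o\})\cap A\ne\emptyset\big)+s\min\Big\{\frac{|A\cap Y|}{\gamma n},1\Big\},\tag{5}$$

where $R$ contains each state of $X$ independently with probability $\alpha$.

**Theorem 2** *For this plan, the expected utility bounds of $H$ are exact for every utility function. Let $M'$ be an IMA that contains every post-execution distribution and has at most*

$$\frac\gamma2\exp\Big(\frac{\gamma n}{4r}\Big)$$

*branches. Then $M'$ is sound for $H$ and has loss at least $\min\{\kappa s,1-s\}-2\gamma$. If $M'$ is a mass assignment, its loss is at least $1-2\gamma$.*

The two halves of the state space play different roles. The half $X$ prevents a small sound IMA from making effective use of lower bounds. The half $Y$ then forces its upper bounds alone to imitate the corner of $\min\{z,1\}$.

*Proof.* **Exactness.** Given $v$, execute the first action by distributing the mass $s$ greedily over $Y$. Afterwards, move to an offered state $x_i$ exactly when it is better than the current state. This execution attains $EU_{max}(H,v)$, and no execution exceeds that value because Rule 1 is correct. The same argument applies to $1-v$. It follows that $\overline{M'}\ge\overline H$, so $M'$ is sound for $H$.

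Let $\varepsilon$ be the loss of $M'$. Write $L'$, $U'$ and $s'$ for its coverage functions and slack.

**The lower bounds of $M'$.** Call a branch *light* if its focal element $B$ misses at least half of $X$ and at least half of $Y$. If its lower bound is $\ell$, then (1) and (5) give

$$1-\ell\ \ge\ \overline{M'}(\Omega\setminus B)\ \ge\ \overline H(\Omega\setminus B)\ \ge\ 1-e^{-\alpha n/2}.$$

By the bound on the number of branches, the lower bounds of all light branches sum to at most $\gamma/2$.

Form a set $Z$ from $r$ independent uniform draws from $X$ and $r$ from $Y$. A branch that is not light misses $Z$ with probability at most $2^{-r}\le\gamma/2$. So we can fix $Z$ such that the lower bounds of all branches missing $Z$ sum to at most $\gamma$. Using $r\le2/\gamma$, we get

$$L'(Z)+s'\ge1-\gamma,\qquad \overline H(Z)\le r\alpha+\frac r{\gamma n}\le\gamma.\tag{6}$$

If $M'$ is a mass assignment, then $s'=0$ and $\overline{M'}=L'$. In that case (6) gives $\varepsilon\ge1-2\gamma$.

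In general, we may assume $\varepsilon<1-s-2\gamma$, since otherwise we are done. For any $W\subseteq Y$, subadditivity of $\overline H$ gives

$$\overline{M'}(Z\cup W)\le\gamma+s+\varepsilon<1-\gamma\le L'(Z\cup W)+s'.$$

By (1), $\overline{M'}(Z\cup W)$ must therefore equal $U'(Z\cup W)$. Hence

$$\overline H(W)\le U'(Z\cup W)\le\overline H(W)+\gamma+\varepsilon\qquad\text{for all }W\subseteq Y.\tag{7}$$

**The upper bounds of $M'$.** The function $w\mapsto1-w^{1/z_0}$ is concave on $[0,1]$. Write its tangent at $w=e^{-\lambda z_0}$ as $p(1-w)+q$, so that

$$1-w^{1/z_0}\le p(1-w)+q\qquad(0\le w\le1).\tag{8}$$

Here $p>0$. Setting $w=1$ and $w=0$ shows that $q\ge0$ and $p+q\ge1$. Multiplying the equality at the point of tangency by $1+\kappa$, and using Lemma 3(a), gives

$$1=p(z_0+\kappa)+q(1+\kappa).\tag{9}$$

Let $W_z$ contain each state of $Y$ independently with probability $1-e^{-\gamma z}$. If a set misses $Z\cup W_{z_0}$ with probability $w$, then it misses $Z\cup W_1$ with probability $w^{1/z_0}$. Apply (8) to every branch of $M'$ that meets $Z\cup Y$, multiply by its upper bound, and sum. This yields

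$$\mathbb E\,U'(Z\cup W_1)\le p\,\mathbb E\,U'(Z\cup W_{z_0})+q\,U'(Z\cup Y).\tag{10}$$

By (5), $\overline H(Y)=s$ and $\mathbb E\,\overline H(W_{z_0})\le sz_0$. The variable $\xi=|W_1|/(\gamma n)$ has mean in $[1-\gamma/2,1]$ and variance at most $1/(\gamma n)\le\gamma^2/4$. Therefore

$$\mathbb E\,\overline H(W_1)=s\,\mathbb E\min\{\xi,1\}\ge s\big(\mathbb E\xi-\mathbb E|\xi-\mathbb E\xi|\big)\ge s-\gamma.$$

Substituting these estimates and (7) into (10), and then using (9), we obtain

$$s-\gamma\le p(sz_0+\gamma+\varepsilon)+q(s+\gamma+\varepsilon)=s+(p+q)(\gamma+\varepsilon-\kappa s).$$

Since $p+q\ge1$, it follows that $\varepsilon\ge\kappa s-2\gamma$. ∎

## The Number of Branches

Theorems 1 and 2 locate the threshold. We next show that the exponent in Theorem 2 has the right order. This requires lower bounds that are weak but sound, which we obtain by sampling unions of focal elements.

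**Lemma 4** *Let $B$ be a random nonempty subset of $\Omega$, let $\beta(D)=\Pr(B\subseteq D)$, and let $0<\eta\le10^{-5}$. There is a list of*

$$m=O(\eta^{-2}N)\,2^{O(\eta N/\log(1/\eta))}$$

*nonempty sets such that, for every $D$, the fraction $\hat\beta(D)$ of them contained in $D$ satisfies:*

*(a) $\hat\beta(D)\le2\beta(D)$;*

*(b) $\hat\beta(D)\ge132\eta$ if $\beta(D)\ge1-66\eta$.*

*Proof.* Put

$$k=\Big\lfloor\frac{\ln(1/\eta)}{200\eta}\Big\rfloor\ge8,\qquad \tau=\eta\,2^{-2N/k},\qquad m=\Big\lceil\frac{N+2}{\tau^2}\Big\rceil.$$

Draw $m$ independent sets, each the union of $k$ independent copies of $B$. By Hoeffding's inequality, $|\hat\beta(D)-\beta(D)^k|\le\tau$ for all $D$, except with probability at most $2^{N+1}e^{-2(N+2)}<1/2$. The probability that some drawn set lies in some $D$ with $\beta(D)\le\tau$ is at most

$$m2^N\tau^k\le2(N+2)2^N\tau^{k-2}\le2(N+2)2^{-N/2}\eta^6<1/2.$$

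Fix a draw that avoids both events. If $\beta(D)\le\tau$, then $\hat\beta(D)=0$. Otherwise $\hat\beta(D)\le\beta(D)^k+\tau\le2\beta(D)$. This proves (a). If $\beta(D)\ge1-66\eta\ge e^{-100\eta}$, then $\hat\beta(D)\ge\sqrt\eta-\eta\ge132\eta$, which proves (b). ∎

The following theorem collects the bounds. All implied constants are absolute.

**Theorem 3**

*(a) For $0<\eta<1$, $\mathrm{br}(N,\varepsilon^*+\eta)=O(\eta^{-2}N\log N)$. For every $\varepsilon\ge0$, $\mathrm{br}(N,\varepsilon)\ge(1-\varepsilon)N$.*

*(b) $\mathrm{br}(N,\varepsilon^*)=O(N^3\log N)$.*

*(c) For $0<\eta\le\varepsilon^*$ and $N\ge N_0(\eta)$, $\mathrm{br}(N,\varepsilon^*-\eta)=2^{\Theta(\eta N/\log(1/\eta))}$.*

*Proof.* The upper bound in (a) follows from Theorem 1 and (3). For the lower bound, take an IMA with $m$ branches that is sound for the uniform distribution, and choose one state from each focal element. The chosen set has upper probability 1 but uniform probability at most $m/N$.

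The lower bound in (c) is Theorem 2 with $s=1-\varepsilon^*$, $\gamma=\eta/3$ and $n=\lfloor(N-1)/2\rfloor$.

For the remaining claims, we prove that for all $N$ and all $0<\eta\le10^{-5}$,

$$\mathrm{br}(N,\varepsilon^*-\eta)\le O(\eta^{-2}N\log N)\,2^{O(\eta N/\log(1/\eta))}.\tag{11}$$

Taking $\eta=\min\{1/N,10^{-5}\}$ then gives (b). The upper bound in (c) follows from (11), or from the bound $2^N$ when $\eta>10^{-5}$.

Let $M$ have slack $s$. If $\min\{\kappa s,1-s\}\le\varepsilon^*-2\eta$, Theorem 1 suffices. Otherwise, since $2/\kappa<10$,

$$1/6<1-s<\varepsilon^*+10\eta.$$

Apply Lemma 4 to the random set that equals $B_i$ with probability $\ell_i/(1-s)$. Writing $A^c=\Omega\setminus A$, we have

$$L(A)+s=1-(1-s)\beta(A^c).$$

Let $M'$ consist of the upper IMA of $U^+$ from (2), together with the $m$ sets of Lemma 4, each carrying the point interval $1/(12m)$. Then $0\le L'\le1/12$ and

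$$\overline{M'}(A)=\min\Big\{U^+(A)+L'(A),\ 1-\frac{\hat\beta(A^c)}{12}\Big\}.$$

The first entry is at least $\min\{U(A),1\}$. By Lemma 4(a), the second is at least $1-\beta(A^c)/6\ge L(A)+s$. So $M'$ is sound.

It remains to bound the loss on a set $A$. If $\overline M(A)=U(A)$, the loss is at most $\eta+1/12\le\varepsilon^*-\eta$. Otherwise $\overline M(A)=L(A)+s$, and

$$\overline M(A)+\varepsilon^*-\eta>L(A)+1-11\eta.$$

If $L(A)\ge11\eta$, the right side is at least 1, which suffices. If $L(A)<11\eta$, then $\beta(A^c)=1-L(A)/(1-s)\ge1-66\eta$. Lemma 4(b) then gives $\overline{M'}(A)\le1-11\eta$, which also suffices. ∎

Intervals help even when the world to be compressed has none.

**Corollary** *Let $0<\eta\le1/2$. Every mass assignment has a sound IMA replacement with loss at most $\eta$ and $O(\eta^{-2}N\log N)$ branches. If the replacement must be a mass assignment, the worst-case number of branches needed for loss at most $1-\eta$ is $2^{\Theta(\eta N/\log(1/\eta))}$, for $N\ge N_0(\eta)$.*

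*Proof.* The first claim is Theorem 1 with $s=0$. The lower bound is the last claim of Theorem 2 with $s=0$ and $\gamma=\eta/3$.

For the upper bound, we may assume $\eta\le10^{-5}$. Apply Lemma 4 to the given mass assignment. Put mass $1/(2m)$ on each resulting set and mass $1/2$ on $\Omega$. On a nonempty set $A$, the upper probability increases by $\beta(A^c)-\hat\beta(A^c)/2$. By Lemma 4, this lies in $[0,1-\eta]$. ∎

## Projecting Plans

Theorem 1 does not yet give an efficient projection rule. Applying it at the end requires building the exponential IMA first, and applying it after every action could incur the loss repeatedly. We instead keep a random sample of the branches of Rule 1 and derive each output from that sample.

Fix an initial IMA $M_0$, a plan $\mathsf a_1\cdots\mathsf a_n$, and $0<\eta<1$. Let $M_t$ be the output of Rule 1 after $t$ actions, with associated $L_t,U_t,C_t,s_t$. Put

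$$\delta=\frac{\eta}{24n+25},\qquad\rho=12\delta,\qquad K=\big\lceil K_0\,n^2(N+\log n)/\delta^2\big\rceil,$$

where $K_0$ is a sufficiently large absolute constant.

**Projection Rule 2** *Maintain a list of branches, initially $M_0$. On reading an action:*

1. *Expand the list by Rule 1 and discard branches with upper bound zero. Let $\tilde U$ be the coverage function of the resulting upper bounds.*
2. *Keep each branch $\langle[\ell,u],B\rangle$ independently with probability*
$$\pi=\min\Big\{1,\ K\Big(\ell+\frac{u}{\min_{b\in B}\tilde U(\{b\})}\Big)\Big\},$$
*and divide both endpoints of a kept branch by $\pi$. Abort if more than $2K(N+2)$ branches are kept.*

*At each time $t=0,\dots,n$, let $\hat L_t,\hat U_t,\hat C_t$ be the coverage functions of the list, and let $\hat s_t=\max\{0,1-\hat L_t(\Omega)\}$. Let $T$ be the first time at which $\hat s_t>1-\varepsilon^*$, or $\infty$ if there is none. Define a coverage function $\hat G_t$ as follows.*

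- *For $t<T$, take $\hat L_t+\Psi(\hat s_t,\hat C_t)$, replacing the probability in (4) by its frequency in $K$ independent draws of $S$.*
- *For $t\ge T$, take $\hat U_t$ padded by $\varepsilon^*+\delta$.*

*Output the upper IMA $M'_t$ of $\hat G_t$ padded by $(2t+1)\rho$.*

The next theorem shows that the outputs meet Doan's correctness criterion at every step, and that the loss $\varepsilon^*$ is paid only once. We count real arithmetic, exponentials and biased coin flips at unit cost.

**Theorem 4** *Suppose that $M_0$ and the conditions and effects of the actions are listed explicitly. Given $n$ and $\eta$, Rule 2 runs in time polynomial in the input size and $1/\eta$. For each fixed plan, with probability at least $9/10$, every $M'_t$ is sound for $M_t$ with loss at most $\varepsilon^*+\eta$, and*

$$exec(\mathsf a_t,\wp(M'_{t-1}))\subseteq\wp(M'_t)\qquad(1\le t\le n).$$

*Proof.* The running time follows from the cap on the length of the list.

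**Accuracy of the sample.** We claim that, with probability at least $19/20$, the rule does not abort and

$$|\hat U_t(A)-U_t(A)|\le\delta U_t(A),\qquad|\hat L_t(A)-L_t(A)|\le\delta\quad\text{for all }t,A.\tag{12}$$

We use the following Chernoff bound, conditionally on the past. For $0<\xi\le1$, a sum of independent variables in $[0,h]$ with mean at most $\mu$ deviates from its mean by more than $\xi\mu$ with probability at most $2e^{-\xi^2\mu/(3h)}$. Branches with $\pi=1$ contribute no deviation.

Consider first the upper bounds. A branch with $\pi<1$ that meets $A$ in a state $b$ has $u/\pi\le\tilde U(\{b\})/K\le\tilde U(A)/K$. So step 2 changes $\tilde U(A)$ by relative error at most $\delta/(2n)$, except with probability at most $2e^{-K\delta^2/(12n^2)}$. Step 1 preserves relative errors, because it acts by the nonnegative linear formula

$$U_t(A)=\sum_{i,j}u_{ij}\,U_{t-1}\big(\{b\in c_i:E_{ij}(b)\cap A\ne\emptyset\}\big).$$

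Compounding over at most $n$ steps gives the first part of (12).

For the lower bounds, fix $t$ and $A$. Suppose Rule 1 is run from the single branch $\langle[1,1],B\rangle$ at time $k\le t$. Let $w_k(B)\in[0,1]$ be the total lower bound of its descendants at time $t$ that meet $A$. Let $V_k=\sum\ell\,w_k(B)$, summed over the list at time $k$. Then $V_0=L_t(A)$ and $V_t=\hat L_t(A)$, and the conditional mean of $V_k$ is $V_{k-1}$.

Each random summand of $V_k$ is at most $\ell/\pi\le1/K$. As long as $V_{k-1}\le2$, the Chernoff bound with $\mu=2$ gives $|V_k-V_{k-1}|\le\delta/n$, with at most the same failure probability as above. Induction on $k$ gives the second part of (12).

Finally, the lower bounds entering step 2 sum to at most $\hat L_{t-1}(\Omega)\le2$, and

$$\sum_{\text{branches}}\frac{u}{\min_{b\in B}\tilde U(\{b\})}\le\sum_{b:\,\tilde U(\{b\})>0}\ \sum_{B\ni b}\frac{u}{\tilde U(\{b\})}\le N.$$

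So the expected number of kept branches is at most $K(N+2)$, and the probability of aborting at a given step is at most $2e^{-K(N+2)/3}$. A union bound over $O(n^22^N)$ events proves the claim.

**The functions being approximated.** Put $\varepsilon'=\varepsilon^*+\delta$ and $G_t=L_t+\Psi(s_t,C_t)$. Let $g_t(\emptyset)=0$, and on nonempty sets let

$$g_t=\begin{cases}\min\{G_t,1\},&t<T,\\ \min\{U_t+\varepsilon',1\},&t\ge T.\end{cases}$$

Rule 1 never decreases slack, and $|\hat s_t-s_t|\le\delta$. Hence $\kappa s_t\le\varepsilon'$ for $t<T$, and $1-s_t\le\varepsilon'$ for $t\ge T$. By (1) and Lemma 3,

$$\overline{M_t}\le g_t\le\overline{M_t}+\varepsilon'.\tag{13}$$

From (12) we have $|\hat C_t-C_t|\le\delta C_t+2\delta$. The function $\Psi$ is 2-Lipschitz in $s$ and 3-Lipschitz in $c$. By concavity, for $s\le1$ a relative change of $\delta$ in $c$ changes $\Psi$ by at most $2\delta$. So $\hat L_t+\Psi(\hat s_t,\hat C_t)$ is within $11\delta$ of $G_t$.

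By Hoeffding's inequality and a union bound, the draws of $S$ add error at most $\delta$ for all $t$ and $A$, except with probability $1/20$. For $t\ge T$, (12) applies directly. In both cases $|\min\{\hat G_t,1\}-g_t|\le\rho$. Thus, on nonempty sets,

$$\min\{g_t+2t\rho,1\}\le\overline{M'_t}\le g_t+(2t+2)\rho.\tag{14}$$

By (13) and (14), $M'_t$ is sound for $M_t$ with loss at most $\varepsilon'+(2n+2)\rho=\varepsilon^*+\eta$.

**Correctness at each step.** Fix $t\ge1$ and a nonempty set $A$. Let $v(b)$ be the largest probability of $A$ after executing $\mathsf a_t$ in state $b$. We show that

$$g_{t-1}[v]\le g_t(A).\tag{15}$$

Let $L^B,U^B,C^B,s^B$ describe the result of applying Rule 1 for $\mathsf a_t$ to the single branch $\langle[1,1],B\rangle$. Correctness of Rule 1, equation (1) and Lemma 3(a) give

$$\max_Bv\le U^B(A),\qquad\max_Bv\le L^B(A)+\Psi(s^B,C^B(A)).$$

Summing over the branches $\langle[\ell,u],B\rangle$ of $M_{t-1}$, we have

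$$L_t=\sum\ell L^B,\qquad U_t=\sum uU^B,\qquad s_t=s_{t-1}+\sum\ell s^B,$$

and therefore $C_t=\sum\ell C^B+\sum(u-\ell)U^B$. Jensen's inequality, the two bounds on $\max_Bv$, and Lemma 3(b) now give

$$\begin{aligned}G_{t-1}[v]&\le\sum\ell\max_Bv+\Psi\Big(s_{t-1},\sum(u-\ell)\max_Bv\Big)\\&\le L_t(A)+\sum\Psi\big(\ell s^B,\ell C^B(A)\big)+\Psi\Big(s_{t-1},\sum(u-\ell)U^B(A)\Big)\\&\le L_t(A)+\Psi(s_t,C_t(A))=G_t(A).\end{aligned}$$

Since $g_{t-1}\le1$, this proves (15) for $t<T$. For $t\ge T$, (13) gives

$$g_{t-1}[v]\le U_{t-1}[v]+\varepsilon'\le U_t(A)+\varepsilon',$$

and (15) follows again.

By (14) and (15), every $P\in exec(\mathsf a_t,\wp(M'_{t-1}))$ satisfies

$$P(A)\le\overline{M'_{t-1}}[v]\le\min\{g_t(A)+2t\rho,1\}\le\overline{M'_t}(A).$$

This holds for all nonempty $A$. Lemma 1, with $P$ viewed as a mass assignment, gives $P\in\wp(M'_t)$. ∎

The final output is an upper IMA. By (2), it can be reduced to $O(\eta^{-2}N\log N)$ branches with a further loss of $\eta$.

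## Related Work and Discussion

Reducing the number of focal elements is an old problem for belief functions. Known methods keep the largest masses (Tessem 1993), cluster focal elements into inner and outer approximations (Denœux 2001), or merge them with a particular decision problem in view (Afifi 2026). Our corollary limits every such method whose output is a sound mass assignment. Montes, Miranda, and Vicig (2018; 2019) study closest outer approximations by 2-monotone capacities and belief functions, restricting the class of the approximation rather than its size. We know of no earlier size threshold for sound approximation by IMAs or mass assignments.

The closest quantitative results concern coverage functions. Badanidiyuru et al. (2012) showed that they have small approximations. The near-linear bound of Lemma 2 is due to Chen, Khanna, and Nagda (2020), and Kenneth and Krauthgamer (2023) state it for coverage functions. The sampling probabilities in Rule 2 adapt the importance sampling of this literature; see Rafiey and Yoshida (2022). Approximating $U_n(A)$ includes approximately counting the words accepted by a nondeterministic automaton, for which Arenas et al. (2021) gave a randomized polynomial-time scheme.

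The idea of approximating a truncated sum by a coverage function is also known. Dobzinski et al. (2021, Appendix F) obtain the multiplicative factor $e/(e-1)$, along with a lower bound. Our envelope is tuned for one-sided additive error. The main new step is to show that soundness forces a small IMA to behave like a coverage function on a suitable family of sets, and that the envelope is then optimal.

The lower bound concerns a single IMA that must be sound and accurate for all utility functions. The goal that exposes its loss may depend on the IMA. For one known utility function on an explicit state space, backward induction gives exact bounds in polynomial time.

The bound also depends on the world being a flat list of branches. For $0<s<1$, equation (1) expresses any IMA as a mixture, with fixed weights $1-s$ and $s$, of a mass assignment and an upper IMA. These have slack 0 and 1, so Theorem 1 compresses each with loss $\eta$. A tree of intervals of depth two, in the sense of Doan and Haddawy (1996), therefore achieves any fixed positive loss with $O(N\log N)$ branches. Those trees were introduced to avoid the imprecision caused by flattening. Theorem 2 shows that, for any fixed loss strictly between 0 and $\varepsilon^*$, they can also be exponentially smaller than every sound IMA, even on a plan where flattening loses nothing.
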